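\documentclass[11pt, letterpaper, reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\kP}{\mathfrak{P}}
\newcommand{\kC}{\mathfrak{C}}
\newcommand{\Gr}{\operatorname{Gr}}

\title{Transport plans with domain constraints by averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This note concerns the existence of a probability measure on a path space with prescribed initial and terminal marginals and with constraints on its conditional laws. We give a short and elementary proof of the characterization due to Bayraktar, Zhang and Zhou. First, we choose admissible plans one at a time, each correcting the accumulated error of its predecessors. Then a single telescoping inequality shows that their averages converge, along a subsequence, to a plan with the required marginals. No separation or minimax theorem and no tightness estimate is used.
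\end{abstract}

\maketitle

\section{Introduction}

In robust finance, vanilla option prices determine the marginals of the pricing measure, and martingale optimal transport computes price bounds over all models with those marginals; see e.g. \cite{BHP}. Before optimizing, one has to know that such a model exists. For probability measures $\alpha,\beta$ on $\R^d$ with finite first moments, Strassen \cite{Strassen} proved that a martingale leads from $\alpha$ to $\beta$ exactly when $\alpha(f)\leq\beta(f)$ for all convex $f$. Motivated by bounds on the volatility, Bayraktar, Zhang and Zhou \cite[Theorem 2.1]{BZZ} replaced the martingale condition by a general one: given $X_0=x$, the law of the path must lie in a set $\Gamma(x)$. Under a convexity and closedness assumption, they showed that
\[
\text{an admissible plan leads from $\alpha$ to $\beta$}
\iff
\int\inf_{Q\in\Gamma(x)}\E^Q[f(X_T)]\,\alpha(dx)\leq\beta(f),\ \forall f.
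\]
Their results on bounded Skorokhod embeddings, multiple marginals and peacocks are built on this theorem.

The proof in \cite{BZZ} follows \cite[Theorem 7]{Strassen}. After a measurable selection, the Hahn--Banach theorem places $\beta$ in the closure of the attainable terminal laws, for a weighted weak topology. One then passes to an approximating sequence, which relies on metrizability, and extracts a limit by a weighted compactness criterion quoted from \cite{Strassen}. A second selection lifts the limit to the path space. For extensions of Strassen's theorem we refer to \cite{Edwards,Skala}. Criteria of this type also follow from duality for weak transport costs \cite{GRST,BBP,BPRS}, which again rests on convex duality and tightness.

Other authors have looked for more elementary arguments in special cases. For martingales, Armbruster \cite{Armbruster} uses Farkas' lemma and separation when the supports are bounded, and Kay \cite{Kay} uses discretization and entropy minimization. Closest in spirit to this note is the work of Korman, McCann and Seis \cite{KMS}, who obtain duality under capacity constraints by quadratic penalization.

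Our purpose is to prove the full theorem of \cite{BZZ} by expanding a square. We measure the distance of a law from $\beta$ by a sum of squares $V$, and choose $n^2$ admissible plans in succession. The terminal law $\beta_n$ of their average satisfies
\begin{equation}\label{key}
nV(\beta_n)+\beta_n(H)\leq\beta(H)+\frac2n,
\end{equation}
where $H$ is the weight that defines the topology. This inequality does two jobs. Its first term identifies the terminal law of any limit point, and its second term upgrades weak convergence to weighted convergence. Separation, metrizability and the weighted compactness criterion are therefore not needed. Neither is the lifting, since we work with plans on the path space from the start.

The recursion behind \eqref{key} is borrowed from other fields. It is Blackwell's approachability strategy \cite{Blackwell}, in the drift-plus-penalty form described by Neely \cite{Neely}, and kernel herding \cite{CWS} matches moments in the same way. The contribution here is to apply it to the marginal problem, with the weight $H$ as the penalty. Taking limits in a compactification is a device familiar from proofs of Prokhorov's theorem \cite[Chapter II]{Parthasarathy}. The selection step, Lemma~\ref{l1}, is standard (cf. \cite[Proposition 7.50]{BS}) and is also used in \cite{BZZ}.

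Section 2 states the theorem, comments on its assumptions, and ends with the proof. The appendix recalls the proof of the classical selection theorem that we use.

\section{Result with two marginals}

Let $\X$ and $\Omega$ be Polish spaces and let $X_0,X_T:\Omega\to\X$ be Borel maps. This covers the three path spaces $\X^{N+1}$, $C[0,1]$ and $D[0,1]$ of \cite{BZZ}, with $X_0$ and $X_T$ the endpoints of the path. We write $\kP(S)$ for the Borel probability measures on $S$, with the weak topology, and $\mu(f)$ for $\int f\,d\mu$. Integrals follow the convention $\infty-\infty=-\infty$.

Fix continuous functions $G,H:\X\to(0,\infty)$ bounded away from $0$, and put $J(x,y):=G(x)+H(y)$. For $L=G,H,J$, let $\kP_L$ be the set of probability measures $\mu$ with $\mu(L)<\infty$, and $\kC_L$ the set of continuous functions $f$ with $f/L$ bounded. A set $\Lambda\subset\kP_J$ is \emph{$J$-closed} if it contains every $\pi\in\kP_J$ for which there are $\pi_n\in\Lambda$ with
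\begin{equation}\label{conv}
\pi_n(l)\to\pi(l),\quad\forall\,l\in\kC_J.
\end{equation}

For each $x\in\X$, let $\Gamma(x)$ be a nonempty set of measures $Q\in\kP(\Omega)$ with $Q(X_0=x)=1$. The graph $\Gr(\Gamma):=\{(x,Q):Q\in\Gamma(x)\}$ is assumed to be analytic. Writing $P_x$ for the conditional law of $P$ given $X_0=x$, we define, for $\alpha,\beta\in\kP(\X)$,
\begin{gather*}
A:=\{P\in\kP(\Omega):P\circ X_0^{-1}=\alpha\},\qquad
B:=\{P\in\kP(\Omega):P\circ X_T^{-1}=\beta\},\\
C:=\{P\in\kP(\Omega):P_x\in\Gamma(x)\text{ for }P\circ X_0^{-1}\text{-a.e. }x\},\\
f^\Gamma(x):=\inf_{Q\in\Gamma(x)}\E^Q[f(X_T)].
\end{gather*}
We call $P\circ(X_0,X_T)^{-1}$ the \emph{endpoint law} of $P$, and denote by $(A\cap C)_{0,T}$ the set of endpoint laws of the elements of $A\cap C$.

\begin{theorem}[{cf. \cite[Theorem 2.1]{BZZ}}]\label{t1}
Let $\alpha\in\kP_G$ and $\beta\in\kP_H$, and suppose that
\[
K:=(A\cap C)_{0,T}\cap\kP_J
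\]
is convex and $J$-closed. Then
\begin{equation}\label{main}
A\cap B\cap C\neq\emptyset\iff\alpha(f^\Gamma)\leq\beta(f),\ \forall\,f\in\kC_H.
\end{equation}
For ``$\Longleftarrow$'' it suffices to test $f=H+g$ with $g$ bounded and continuous.
\end{theorem}

The proof is in subsection~\ref{sec:proof}. Besides basic measure theory, it uses two textbook facts.
\begin{itemize}
\item[(F1)] Analytic sets are universally measurable. Consequently, if $Y$ is Polish and $S\subset\X\times Y$ is analytic and projects onto $\X$, there is a Borel map $q:\X\to Y$ with $(x,q(x))\in S$ for $\alpha$-a.e. $x$ (Jankov--von Neumann; see \cite[Proposition 7.49]{BS} or the appendix).
\item[(F2)] Every Polish space is homeomorphic to a Borel subset of a compact metric space. On a compact metric space, the space of continuous functions is separable, and every sequence of probability measures has a weakly convergent subsequence (see \cite[Theorems 4.14, 4.19 and 17.22]{Kechris}).
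\end{itemize}

\begin{remark}
In \cite{BZZ} the set $(A\cap C)_{0,T}$ itself is assumed to be convex and $J$-closed. It then equals $K$, so Theorem~\ref{t1} contains the result of \cite{BZZ}. Our formulation also permits admissible plans under which $H(X_T)$ is not integrable.
\end{remark}

\begin{remark}
Some selection argument is unavoidable. Let $S\subset\X^2$ be analytic and project onto the first factor. Take $\Omega=\X^3$, $G=H=1$, $\beta=\alpha$ and $\Gamma(x)=\{\delta_{(x,y,x)}:(x,y)\in S\}$. Then $f^\Gamma=f$ and $K$ has at most one element, so the theorem yields some $P\in A\cap C$. The conditional laws of $P$ define an $\alpha$-a.e. selector of $S$.
\end{remark}

\begin{remark}[Financial interpretation]
Think of $\beta$ as the market and of $A\cap C$ as a class of models. At each step, the proof forms a portfolio that is long the options which the models chosen so far overprice on average, and short those which they underprice. It adds a fixed position in the option $H$. The right side of \eqref{main} then supplies a new model whose price for the whole position exceeds the market price by at most a small amount.
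\end{remark}

Selection enters only through the next lemma.

\begin{lemma}\label{l1}
For $f\in\kC_H$ the function $f^\Gamma$ is universally measurable. If $f$ is also bounded below and $\eps>0$, there is $P\in A\cap C$ with $\E^P[f(X_T)]\leq\alpha(f^\Gamma)+\eps$.
\end{lemma}

\begin{proof}
The map $Q\mapsto\E^Q[f(X_T)]$ is Borel. Hence $\{f^\Gamma<r\}$ is analytic, being the projection of $\{(x,Q)\in\Gr(\Gamma):\E^Q[f(X_T)]<r\}$. This gives the first claim.

For the second, choose a Borel function $h$ that equals $f^\Gamma+\eps$ outside an $\alpha$-null Borel set and $+\infty$ on that set. Since $f^\Gamma>-\infty$, the analytic set
\[
\{(x,Q)\in\Gr(\Gamma):\E^Q[f(X_T)]\leq h(x)\}
\]
projects onto $\X$. Take $q$ from (F1) and put $P:=\int q(x)\,\alpha(dx)$. For $\alpha$-a.e. $x$ the measure $q(x)$ lies in $\Gamma(x)$, and so is concentrated on $\{X_0=x\}$. Thus $P\in A$ and $P_x=q(x)$ $\alpha$-a.e., whence $P\in C$. Finally, $\E^P[f(X_T)]\leq\alpha(h)=\alpha(f^\Gamma)+\eps$.
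\end{proof}

\subsection{Proof of Theorem~\ref{t1}}\label{sec:proof}

\begin{proof}
``$\Longrightarrow$''. If $P\in A\cap B\cap C$ and $f\in\kC_H$, then $f^\Gamma(x)\leq\E^{P_x}[f(X_T)]$ for $\alpha$-a.e. $x$. The right side is $\alpha$-integrable, with integral $\beta(f)$.

\smallskip
``$\Longleftarrow$''. By (F2), regard $\X$ as a Borel subset of a compact metric space $Z$. Take a dense sequence of continuous functions on $Z$, subtract from each its $\beta$-mean, and rescale. This gives continuous functions $\phi_1,\phi_2,\dotsc$ with $|\phi_k|\leq2^{-k}$ such that, for $\mu\in\kP(Z)$,
\begin{equation}\label{det}
\mu=\beta\iff\mu(\phi_k)=0,\ \forall\,k.
\end{equation}
For a finite measure $\sigma$ on $Z$, put
\[
V(\sigma):=\sum_k\sigma(\phi_k)^2,\qquad g_\sigma:=2\sum_k\sigma(\phi_k)\,\phi_k.
\]
The second series converges uniformly, so $g_\sigma$ is bounded and continuous, and $\beta(g_\sigma)=0$. Expanding the squares gives, for $\mu\in\kP(Z)$,
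\begin{equation}\label{square}
V(\sigma+\mu)-V(\sigma)=\mu(g_\sigma)+V(\mu)\leq\mu(g_\sigma)+1.
\end{equation}

\emph{Step 1: averaging.} Fix $n\geq1$. Given $\sigma$, apply Lemma~\ref{l1} and the hypothesis to $f=H+g_\sigma/n$, with $\eps=1/n$. We obtain a plan in $A\cap C$ whose terminal law $\mu$ satisfies
\[
n\mu(H)+\mu(g_\sigma)\leq n\beta(H)+1.
\]
In particular $\mu(H)<\infty$, so the endpoint law of this plan lies in $K$. By \eqref{square},
\begin{equation}\label{drift}
V(\sigma+\mu)-V(\sigma)+n\mu(H)\leq n\beta(H)+2.
\end{equation}
Start from $\sigma=0$ and make this choice $n^2$ times, replacing $\sigma$ by $\sigma+\mu$ each time. Let $\pi_n$ be the average of the $n^2$ endpoint laws obtained. It lies in $K$ by convexity. Its first marginal is $\alpha$, and we call its second marginal $\beta_n$. The final value of $\sigma$ is $n^2\beta_n$, so the inequalities \eqref{drift} add up to
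\[
n^4V(\beta_n)+n^3\beta_n(H)\leq n^3\beta(H)+2n^2.
\]
This is \eqref{key}. Both terms on the left are nonnegative, and therefore
\begin{equation}\label{two}
\lim_n\beta_n(\phi_k)=0,\ \forall\,k,\qquad\text{and}\qquad\limsup_n\beta_n(H)\leq\beta(H).
\end{equation}

\emph{Step 2: the limit.} By (F2), pass to a subsequence along which $\pi_n$ converges weakly on $Z^2$ to some $\pi\in\kP(Z^2)$. The first marginal of $\pi$ is $\alpha$, and the second is $\beta$ by \eqref{det} and \eqref{two}. Hence $\pi(\X^2)=1$, and by \eqref{two} again,
\[
\limsup_n\pi_n(J)\leq\alpha(G)+\beta(H)=\pi(J)<\infty.
\]
To verify \eqref{conv}, let $l\in\kC_J$. After scaling we may assume $|l|\leq J$. With $\rho$ a metric for $Z^2$, the functions
\[
u_m(z):=\inf_{w\in\X^2}\{J(w)-l(w)+m\rho(z,w)\},\qquad m\geq1,
\]
are nonnegative and Lipschitz on $Z^2$. On $\X^2$ they increase to $J-l$, since $J-l$ is nonnegative and continuous there. Using $l\leq J-u_m$ on $\X^2$ and then monotone convergence, we get
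\[
\limsup_n\pi_n(l)\leq\pi(J)-\pi(u_m)\xrightarrow[m\to\infty]{}\pi(l).
\]
The same holds for $-l$, which proves \eqref{conv}. As $K$ is $J$-closed, $\pi\in K$. Thus $\pi$ is the endpoint law of some $P\in A\cap C$, and $P\in B$ because the second marginal of $\pi$ is $\beta$.
\end{proof}

\appendix
\section{Proof of the selection statement in (F1)}

We recall the classical leftmost-branch argument, which needs only the measurability of analytic sets.

\begin{proof}
Write $S$ as the image of a continuous map $(\psi_1,\psi_2):\N^\N\to\X\times Y$. For each $x$ the set $\psi_1^{-1}(\{x\})$ is closed and nonempty. It therefore has a lexicographically least element $a(x)$, found by minimizing one coordinate after another. For a finite sequence $s$, let $E_s$ be the image under $\psi_1$ of the sequences that begin with $s$. This set is analytic. Now $a(x)$ begins with $s$ exactly when $x\in E_s$ and $x\notin E_t$ for every lexicographically smaller $t$ of the same length. Hence $a$ is universally measurable, and so is the selector $\psi_2\circ a$. Changing the latter on an $\alpha$-null set makes it Borel.
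\end{proof}

\end{document}
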